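# Sharp convergence rates of the Bregman coupling step for split equality problems with a smooth strongly convex coupling function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wega's algorithm for split equality variational inequalities enforces $Au=Bv$ through the difference $\nabla f(Au)-\nabla f(Bv)$. We determine how fast this coupling step converges when it is iterated, with a sufficiently small constant step size, on a consistent problem. The unknowns lie in closed convex subsets of reflexive Banach spaces equipped with strongly convex Bregman functions. The function $f$ is strongly convex on a Hilbert space, with Lipschitz gradient and condition number $\kappa>1$. We prove that $\|Au_n-Bv_n\|^2=O(n^{-b})$ with $b=2\sqrt\kappa/(1+\kappa)$. In Hilbert spaces with metric projections, the exponent improves to $b=4\sqrt\kappa/(1+\sqrt\kappa)^2$. Both bounds are optimal in the worst case, up to a constant factor, so the classical order $1/n$ is lost for every $\kappa>1$. For unconstrained Hilbert space problems under a source condition, the second exponent is also the exact worst-case exponent of the squared distance to the solution.

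*2020 Mathematics Subject Classification.* 47J25, 65K15, 90C25.

*Key words and phrases.* Split equality problem, Bregman distance, rate of convergence, last iterate, source condition.

## 1. Introduction

Consider real Banach spaces $E_1,E_2,E_3$, closed convex sets $C\subset E_1$ and $D\subset E_2$, and bounded linear operators $A:E_1\to E_3$ and $B:E_2\to E_3$. The split equality problem of Moudafi [10] asks for

$$u^*\in C,\quad v^*\in D\quad\text{with}\quad Au^*=Bv^*. \tag{1}$$

If $u^*$ and $v^*$ must also solve variational inequalities for mappings $G$ and $H$, one obtains the split equality variational inequality problem. For pseudomonotone mappings, it was studied by Boikanyo and Zegeye [4] in uniformly convex and uniformly smooth spaces, and by Wega [13] in reflexive spaces.

In Hilbert spaces, the usual way to enforce the equation in (1) is to move $u$ along $-A^*w$ and $v$ along $B^*w$, where $w=Au-Bv$. One may also take $w=\nabla f_3(Au-Bv)$, where $f_3$ is strongly convex, has a Lipschitz gradient and is minimal at $0$. Both choices give gradient methods for a convex function. For small constant steps they therefore satisfy $\|Au_n-Bv_n\|^2=O(1/n)$, also in their Bregman versions (see [3]).

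Step 1 of the algorithm in [13] uses instead

$$w=\nabla f_3(Au)-\nabla f_3(Bv). \tag{2}$$

The resulting direction is in general not the gradient of any function of $(u,v)$. When this step is iterated, the argument of [13] shows that the squared residuals $\|Au_n-Bv_n\|^2$ are summable. This controls the smallest residual obtained so far. It gives no rate for the current residual or for the distance to the solution, which are the two quantities plotted in [13, Section 5].

**Question.** At what rate does the coupling (2) converge? In particular, does it retain the order $1/n$?

Suppose that $E_3$ is a Hilbert space and that $f_3$ is $\alpha$-strongly convex with $L$-Lipschitz gradient. Remark 2.3 explains why the step size condition of [13] leads to this setting. For $\kappa=L/\alpha>1$, put

$$b_1=\frac{2\sqrt\kappa}{1+\kappa},\qquad b_2=\frac{4\sqrt\kappa}{(1+\sqrt\kappa)^2}. \tag{3}$$

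Then $0<b_1<b_2<1$. For example, $\kappa=9$ gives $b_1=3/5$ and $b_2=3/4$.

For consistent problems and small constant steps, we prove that the worst-case order of $\|Au_n-Bv_n\|^2$ is exactly $n^{-b_1}$ when $E_1,E_2$ are reflexive spaces with strongly convex Bregman functions. It is exactly $n^{-b_2}$ when they are Hilbert spaces with metric projections (Theorems 3.4 and 3.5).

The slowdown also affects the distance to the solution, where keeping the best iterate does not help. For unconstrained Hilbert space problems under a source condition, the squared distance is $O(n^{-b_2})$, and a single problem attains this order at every step (Theorem 4.1).

We know of no earlier rate for the current iterate under (2). The closest results concern gradient methods whose errors are small relative to the gradient. De Klerk, Glineur and Taylor [5] treat strongly convex objectives, and Vernimmen and Glineur [12] bound gradient norms for convex objectives. Here the error is relative to the residual, and no error bound for (1) is assumed.

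Our upper bound uses the moving comparison point of Zamani and Glineur [15], which Liu and Zhou [9] carried over to Bregman distances. Building worst cases by interpolation is an idea from Taylor, Hendrickx and Glineur [11]. The new ingredients are the Lyapunov function that yields (3), the extremal trajectories, and their realization through one function $f_3$.

## 2. Preliminaries

For a Gâteaux differentiable function $f$ on a real Banach space, write

$$D_f(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle .$$

We call $f$ *$\sigma$-strongly convex* if $D_f(y,x)\ge\frac\sigma2\|y-x\|^2$ for all $x,y$. Direct expansion gives

$$D_f(y,x')+D_f(x',x)-D_f(y,x)=\langle\nabla f(x)-\nabla f(x'),y-x'\rangle. \tag{4}$$

Let the space be reflexive, let $f$ be continuous and strongly convex, and let $C$ be nonempty, closed and convex. For a continuous linear functional $\xi$, the Bregman projection $x'=P_C^f\nabla f^*(\xi)$ is the unique minimizer of $f-\xi$ on $C$. It is characterized by

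$$x'\in C,\qquad\langle\xi-\nabla f(x'),y-x'\rangle\le0\quad\text{for all }y\in C. \tag{5}$$

Throughout, $0<\alpha<L$ and

$$\kappa=\frac L\alpha,\qquad m=\frac{L+\alpha}2,\qquad\delta=\frac{L-\alpha}{L+\alpha},\qquad c=\sqrt{1-\delta^2}.$$

Thus $b_1=c$ and $b_2=2c/(1+c)$. Equivalently,

$$b_q(1-c)=qc(1-b_q),\qquad q=1,2. \tag{6}$$

**Lemma 2.1.** *A function $f$ on a Hilbert space is $\alpha$-strongly convex with $L$-Lipschitz gradient if and only if $f=m(\frac12\|\cdot\|^2+h)$, where $\nabla h$ is $\delta$-Lipschitz.*

*Proof.* Sufficiency follows from $m(1-\delta)=\alpha$ and $m(1+\delta)=L$. For necessity, let $r=x-y$ and $w=\nabla f(x)-\nabla f(y)$. The Baillon–Haddad inequality [2] for $f-\frac\alpha2\|\cdot\|^2$ reads

$$\|w-\alpha r\|^2\le(L-\alpha)\langle w-\alpha r,r\rangle.$$

This is equivalent to $\|w-mr\|\le m\delta\|r\|$. □

Part (i) of the next lemma is due to Wells [14], and part (ii) to Azagra and Mudarra. Both are proved in [1].

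**Lemma 2.2** ([1, 14]). *Let $S$ be a subset of a Hilbert space $Y$, let $h_0:S\to\mathbb R$ and $h_1:S\to Y$, and let $\Lambda>0$.*

(i) *Suppose that, for all $x,y\in S$,*

$$\Big|h_0(x)-h_0(y)-\tfrac12\langle h_1(x)+h_1(y),x-y\rangle\Big|\le\frac\Lambda4\|x-y\|^2-\frac1{4\Lambda}\|h_1(x)-h_1(y)\|^2. \tag{7}$$

*Then some $h:Y\to\mathbb R$ with $\Lambda$-Lipschitz gradient satisfies $h=h_0$ and $\nabla h=h_1$ on $S$.*

(ii) *Suppose instead that $h_0(x)-h_0(y)-\langle h_1(y),x-y\rangle\ge\frac1{2\Lambda}\|h_1(x)-h_1(y)\|^2$ for all $x,y\in S$. Then the same conclusion holds with $h$ convex.*

*Remark 2.3.* Condition (B3) of [13] bounds the admissible step sizes from below. Suppose that, for $A=B=I$ and without constraints, one lower bound is to serve for all starting points. Then (B3) says that $\nabla f_3$ is Lipschitz. A Banach space carrying a strongly convex function with Lipschitz gradient is isomorphic to a Hilbert space, by Kwapień's theorem [8] (see [7, Lemma 19]). We therefore give $E_3$ a Hilbert norm and measure $\kappa$ in that norm.

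## 3. Main results

Give $E_1\times E_2$ the norm $(\|u\|^2+\|v\|^2)^{1/2}$. For $z=(u,v)$, put

$$Mz=Au-Bv,\qquad F(z)=f_1(u)+f_2(v).$$

**Assumption 1.**

- (A1) $E_1,E_2$ are real reflexive Banach spaces. The functions $f_i:E_i\to\mathbb R$, $i=1,2$, are continuous, Gâteaux differentiable and $\sigma$-strongly convex, with $\sigma>0$.
- (A2) $E_3$ is a real Hilbert space, and $f_3:E_3\to\mathbb R$ is $\alpha$-strongly convex with $L$-Lipschitz gradient.
- (A3) $C,D$ are closed and convex, $A,B$ are bounded and linear, and $\Omega=\{z\in C\times D:Mz=0\}$ is nonempty.

**Assumption 2.**

- (B1) The step size satisfies $\gamma>0$ and $\gamma m\|M\|^2\le\sigma$.

---

**Algorithm 1.** Choose $z_0=(u_0,v_0)\in C\times D$. Given $z_n=(u_n,v_n)$, perform the following steps.

**Step 1.** Set $w_n=\nabla f_3(Au_n)-\nabla f_3(Bv_n)$.

**Step 2.** Set

$$u_{n+1}=P_C^{f_1}\nabla f_1^*(\nabla f_1u_n-\gamma A^*w_n),\qquad v_{n+1}=P_D^{f_2}\nabla f_2^*(\nabla f_2v_n+\gamma B^*w_n).$$

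---

This is Step 1 of [13, Algorithm 1], iterated with a constant step size.

By the *Hilbert case* we mean that $E_1,E_2$ are Hilbert spaces, $f_1$ and $f_2$ are the functions $\frac12\|\cdot\|^2$, and $\sigma=1$. We take $q=2$ in the Hilbert case and $q=1$ in the general case, and write $b=b_q$.

Call $z^+$ an *admissible step* from $z\in C\times D$ if

$$z^+=P^F_{C\times D}\nabla F^*\big(\nabla Fz-\gamma mM^*(Mz+e)\big)\quad\text{for some $e\in E_3$ with }\|e\|\le\delta\|Mz\|.$$

By Lemma 2.1, every step of Algorithm 1 is admissible. Define

$$R(y,z)=\frac2{\gamma m}D_F(y,z)-\|M(y-z)\|^2 .$$

This is the Bregman distance of $\frac2{\gamma m}F-\|M\cdot\|^2$. It is nonnegative by (B1), so that function is convex, and hence so is $R(\cdot,z)$. In the Hilbert case, $R$ is a quadratic form in $y-z$. In both cases,

$$R((1-\eta)y+\eta z,z)\le(1-\eta)^qR(y,z),\qquad0\le\eta\le1. \tag{8}$$

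**Lemma 3.1.** *Under Assumptions 1 and 2, let $z^+$ be an admissible step from $z$. Then, for all $y\in C\times D$ and $\mu>0$,*

$$R(y,z^+)+\|Mz^+\|^2\le R(y,z)+\mu\|Mz\|^2+\|My\|^2+\Big(\frac{\delta^2}\mu-1\Big)\|M(z^+-y)\|^2. \tag{9}$$

*Moreover, for $z^*\in\Omega$,*

$$D_F(z^*,z^+)\le D_F(z^*,z)-\tfrac12\gamma mc^2\|Mz\|^2. \tag{10}$$

*Proof.* Write $r=Mz$, $r^+=Mz^+$ and $s=My$. By (4) and (5),

$$\frac2{\gamma m}\big[D_F(y,z^+)+D_F(z^+,z)-D_F(y,z)\big]\le2\langle r+e,s-r^+\rangle. \tag{11}$$

Subtract the identity

$$\|s-r^+\|^2+\|r^+-r\|^2-\|s-r\|^2=2\langle r-r^+,s-r^+\rangle$$

and use $R(z^+,z)\ge0$. This gives

$$R(y,z^+)-R(y,z)\le2\langle r^++e,s-r^+\rangle\le\|s\|^2-\|r^+\|^2-\|s-r^+\|^2+2\delta\|r\|\,\|s-r^+\|.$$

The last term is at most $\mu\|r\|^2+\delta^2\mu^{-1}\|s-r^+\|^2$, which proves (9).

Now take $y=z^*$ in (11), and use $\frac2{\gamma m}D_F(z^+,z)\ge\|r^+-r\|^2$. We obtain

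$$\frac2{\gamma m}\big[D_F(z^*,z^+)-D_F(z^*,z)\big]\le-\|r\|^2-\|r^+\|^2-2\langle e,r^+\rangle\le\|e\|^2-\|r\|^2\le-c^2\|r\|^2 .$$

This is (10). □

We shall combine the inequalities (9) with the following weights. For $j\ge1$, put

$$\eta_j=\frac b{qj},\quad W_j=\prod_{i=1}^j(1-\eta_i)^q,\quad\mu_j=(1-c)\Big(1+\frac1{2cj}\Big),\quad Q_j=\frac{W_{j+1}-\mu_jW_j}{\eta_{j+1}}.$$

Note that $0<W_j\le\exp(-b\sum_{i\le j}1/i)\le j^{-b}$.

**Lemma 3.2.** *There are an integer $J\ge1$ and a number $K_0>0$, depending only on $\kappa$, with the following properties. For $j\ge J$ we have $Q_j>0$ and $\mu_j\le1$. For $j>J$ we have*

$$Q_{j-1}\eta_j(1-\eta_j)\ge W_j\Big(\frac{\delta^2}{\mu_j}-1\Big),\qquad Q_{j-1}(1-\eta_j)+W_j\le\Big(1+\frac{K_0}{j^2}\Big)Q_j. \tag{12}$$

*Proof.* Put $\pi_j=Q_{j-1}\eta_j/W_j=1-\mu_{j-1}(1-\eta_j)^{-q}$. Since $\delta^2=(1-c)(1+c)$,

$$\pi_j=c-\frac{1-c}j\Big(\frac1{2c}+b\Big)+O(j^{-2}),\qquad\frac{\delta^2}{\mu_j}-1=c-\frac{1+c}{2cj}+O(j^{-2}).$$

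In particular, $Q_j>0$ for large $j$. Also $\mu_j\to1-c<1$. Next,

$$\pi_j(1-\eta_j)-\Big(\frac{\delta^2}{\mu_j}-1\Big)=\frac{1-b(1-c)-bc/q}{j}+O(j^{-2}).$$

The numerator is at least $1-b>0$, so the first inequality in (12) holds for large $j$.

By (6),

$$\frac{Q_{j-1}(1-\eta_j)+W_j}{Q_{j-1}}=1-\eta_j+\frac{\eta_j}{\pi_j}=1+\frac{1-b}j+O(j^{-2}).$$

On the other hand,

$$\frac{Q_j}{Q_{j-1}}=\frac{\pi_{j+1}}{\pi_j}\,(1-\eta_{j+1})^q\,\frac{j+1}j=1+\frac{1-b}j+O(j^{-2}).$$

Comparing these two expansions gives the second inequality. □

**Lemma 3.3.** *Under Assumptions 1 and 2, let $N\ge1$, $z^*\in\Omega$, $z_0,\dots,z_N\in C\times D$ and $\varepsilon\ge0$. Suppose that (9), with $\varepsilon$ added to its right side, holds for $(z,z^+)=(z_n,z_{n+1})$ whenever $n<N$, $y\in\operatorname{conv}\{z^*,z_0,\dots,z_N\}$ and $\mu\in[1-c,1]$. Then*

$$\|Mz_N\|^2\le K_\kappa N^{-b}\Big(\frac{D_F(z^*,z_0)}{\gamma m}+N\varepsilon\Big),$$

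*where $K_\kappa$ depends only on $\kappa$.*

*Proof.* With each $n\in\{0,\dots,N\}$ associate the index $j=J+N-n$. Define

$$y_0=z^*,\qquad y_{n+1}=(1-\eta_j)y_n+\eta_jz_{n+1}.$$

Write $r_n=Mz_n$ and $s_n=My_n$, and set

$$V_n=W_j\big(R(y_n,z_n)+\mu_j\|r_n\|^2\big)+Q_j\|s_n\|^2 .$$

By (8), $W_{j-1}R(y_{n+1},z_{n+1})\le W_jR(y_n,z_{n+1})$. Furthermore,

$$\|s_{n+1}\|^2=(1-\eta_j)\|s_n\|^2+\eta_j\|r_{n+1}\|^2-\eta_j(1-\eta_j)\|r_{n+1}-s_n\|^2 .$$

Since $\mu_{j-1}W_{j-1}+\eta_jQ_{j-1}=W_j$, it follows that

$$\begin{aligned}V_{n+1}\le{}&W_j\big(R(y_n,z_{n+1})+\|r_{n+1}\|^2\big)+Q_{j-1}(1-\eta_j)\|s_n\|^2\\&-Q_{j-1}\eta_j(1-\eta_j)\|r_{n+1}-s_n\|^2 .\end{aligned}$$

Apply the hypothesis with $y=y_n$ and $\mu=\mu_j$, and then use (12). The result is

$$V_{n+1}\le(1+K_0j^{-2})V_n+\varepsilon W_j. \tag{13}$$

The product $\prod_{j\ge1}(1+K_0j^{-2})$ is finite, and $\sum_{j=J+1}^{J+N}W_j\le N^{1-b}/(1-b)$. Since $s_0=0$ and $\mu_{J+N}\le1$,

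$$V_0\le\frac{2N^{-b}}{\gamma m}D_F(z^*,z_0).$$

Finally, $V_N\ge(1-c)W_J\|r_N\|^2$. Iterating (13) completes the proof. □

**Theorem 3.4.** *Under Assumptions 1 and 2, the iterates of Algorithm 1 satisfy*

$$\|Au_n-Bv_n\|^2\le\frac{K_\kappa}{\gamma m}\,D_F(z^*,z_0)\,n^{-b}\qquad(n\ge1,\ z^*\in\Omega),$$

*with $b=b_1$ in general and $b=b_2$ in the Hilbert case.*

*Proof.* Combine Lemma 3.1 with Lemma 3.3 for $\varepsilon=0$. □

Neither exponent can be increased, even without constraints and with arbitrarily small steps.

**Theorem 3.5.** *Fix $0<\alpha<L$, $\gamma>0$, $\theta\in(0,1]$ and $q\in\{1,2\}$. There is $k>0$, depending only on $\kappa$ and $\theta$, with the following property. For every $N\ge1$ there are data satisfying Assumption 1 and a starting point $z_0\ne0$ such that*

$$\|Au_N-Bv_N\|^2\ge\frac k{\gamma m}\,D_F(0,z_0)\,N^{-b_q}.$$

*In these data, $C=D=E_1=E_2$ is a Hilbert space, $\sigma=1$ and $\gamma m\|M\|^2=\theta^2$. For $q=2$ they belong to the Hilbert case. For $q=1$, the function $f_1=f_2$ has a Lipschitz gradient, whose constant may depend on $N$.*

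The proof is given in Section 5. In the Hilbert case, the examples can be combined into one orbit.

**Corollary 3.6.** *Let $0<\alpha<L$ and $0<\varepsilon_n\to0$. There is a problem in the Hilbert case, satisfying Assumptions 1 and 2, with an orbit of Algorithm 1 such that $\|Au_n-Bv_n\|^2\ge\varepsilon_nn^{-b_2}$ for infinitely many $n$.*

*Proof.* Fix $\gamma$ and $\theta$, and choose $N_1<N_2<\cdots$ with $\sum_i\varepsilon_{N_i}<\infty$. Take the example of Theorem 3.5 for each $N_i$. Replacing $z_0$ by $tz_0$ and $f_3$ by $t^2f_3(\cdot/t)$ multiplies its orbit by $t$. We may therefore assume that $kD_F(0,z_0)/(\gamma m)=\varepsilon_{N_i}$.

Subtracting an affine function from $f_3$ does not change (2), so we may also assume that $f_3(0)=0$ and $\nabla f_3(0)=0$. The Hilbert direct sum of these problems, with the sum of their coupling functions, satisfies Assumptions 1 and 2. The starting points are square summable, and Algorithm 1 acts on each summand separately. □

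When $G=H=0$, the complete algorithm of [13] follows the coupling step by an anchoring step:

$$z_{n+1}=P^F_{C\times D}\nabla F^*\big(\beta_n\nabla F\bar z+(1-\beta_n)\nabla F\hat z_n\big). \tag{14}$$

Here $\bar z\in C\times D$, $\beta_n\in(0,1)$, and $\hat z_n$ is obtained from $z_n$ by one iteration of Algorithm 1.

**Corollary 3.7.** *In addition to Assumptions 1 and 2, let $f_1,f_2$ be bounded on bounded sets and let $\beta_n=O(1/n)$. Then the iterates of (14) satisfy $\|Au_n-Bv_n\|^2=O(n^{-b})$, with $b$ as in Theorem 3.4.*

*Proof.* The projection inequality and the convexity of $F^*$ give

$$D_F(y,z_{n+1})\le\beta_nD_F(y,\bar z)+(1-\beta_n)D_F(y,\hat z_n),\qquad y\in C\times D.$$

Together with (10), this shows that $\{z_n\}$ and $\{\hat z_n\}$ are bounded. Hence $\{\nabla F\hat z_n\}$ is bounded. Testing (5) at $\hat z_n$ gives

$$\sigma\|z_{n+1}-\hat z_n\|\le\beta_n\|\nabla F\bar z-\nabla F\hat z_n\|=O(\beta_n).$$

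Inequality (9) holds for $(z_n,\hat z_n)$. It therefore holds for $(z_n,z_{n+1})$ with an error $O(\beta_n)$, uniformly for bounded $y$ and for $\mu\in[1-c,1]$. Apply Lemma 3.3 to $z_{\lfloor n/2\rfloor},\dots,z_n$ with $\varepsilon=O(1/n)$. □

## 4. Application to the linear split equality problem

Consider the Hilbert case with $C=E_1$ and $D=E_2$. Let $z^*$ be the orthogonal projection of $z_0$ onto $\Omega=\ker M$. For $f_3=\frac12\|\cdot\|^2$, Algorithm 1 is the Landweber iteration. The source condition

$$z_0-z^*=M^*\xi\quad\text{for some }\xi\in E_3 \tag{15}$$

then gives $\|z_n-z^*\|^2=O(1/n)$ (see [6]). For general $f_3$ the exponent is again $b_2$.

**Theorem 4.1.** *Consider the Hilbert case with $C=E_1$ and $D=E_2$, under Assumptions 1 and 2.*

(i) *The iterates of Algorithm 1 converge strongly to $z^*$. If (15) holds, then*

$$\|z_n-z^*\|^2\le\frac{K_\kappa}{2\gamma m}\|\xi\|^2n^{-b_2},\qquad n\ge1.$$

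(ii) *For all $0<\alpha<L$, $\gamma>0$ and $\theta\in(0,1]$, there is such a problem with $\gamma m\|M\|^2=\theta^2$, and a starting point satisfying (15), for which*

$$\inf_{n\ge1}n^{b_2}\|z_n-z^*\|^2>0.$$

*Proof.* By Lemma 2.1, $w_n=m(I+S_n)Mz_n$ for some operator $S_n$ of rank at most one with $\|S_n\|\le\delta$. Put

$$U_n=I-\gamma mM^*(I+S_n)M,\qquad\Pi_n=U_{n-1}\cdots U_0 .$$

Then $z_n-z^*=\Pi_n(z_0-z^*)$. For every $x$, both $U_nx$ and $U_n^*x$ are admissible steps from $x$. Hence $\|U_n\|\le1$ by (10), and $\Pi_n^*x$ is obtained from $x$ by $n$ admissible steps. Lemmas 3.1 and 3.3, applied with the solution $0$, yield

$$\|\Pi_nM^*\|^2=\|M\Pi_n^*\|^2\le\frac{K_\kappa}{2\gamma m}n^{-b_2}.$$

This proves the estimate in (i). Strong convergence follows because $\|\Pi_n\|\le1$ and the range of $M^*$ is dense in $(\ker M)^\perp$. Part (ii) is proved in Example 5.3. □

## 5. Extremal examples

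We construct slow trajectories in continuous time and turn them into orbits of Algorithm 1. The conversion uses a feature of (2): the coupling depends on the position of $Au$ and $Bv$, as well as on their difference. If the position changes much faster than the difference, a single function $f_3$ can produce a prescribed error at every step.

Fix $\gamma>0$ and $\theta\in(0,1]$, and write

$$\ell=\ell(s,t)=\min\{1,|\log(t/s)|\}.$$

In this section, $J$ denotes a new large integer. The constants implicit in $\lesssim$ and $\gtrsim$ depend only on $\kappa$ and $\theta$, and in Lemma 5.1 also on $a$ and $K$. They never depend on $J$ or $N$.

**Lemma 5.1.** *Let $a\in(0,1)$, $K\ge1$ and $\iota\in\{-1,1\}$. The following holds whenever $J\ge J_0(a,K,\kappa,\theta)$.*

*Let $I\subset[J,\infty)$ be an interval, let $Z,Y$ be Hilbert spaces, and let $T:Z\to Y$ be linear with $\|T\|\le\theta$. Let $\zeta:I\to Z$ and $w:I\to Y$ be $C^1$ curves, and put $r=T\zeta$. Suppose that, for $s\le t$ in $I$,*

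- (i) $\|r(t)\|+\|w(t)\|+t\|r'(t)\|+t\|w'(t)\|\le Kt^{-a}$;
- (ii) $\delta^2\|r(t)\|^2-\|w(t)-r(t)\|^2\ge K^{-1}t^{-5a/2}$;
- (iii) $\|\zeta(t)-\zeta(s)\|^2\ge K^{-1}s^{-a}\ell^2$.

*Set $\rho=(2\gamma m)^{-1/2}$, $E_1=E_2=Z$, $E_3=Z\oplus Y$ and*

$$Au=\rho(\theta u,Tu),\qquad Bv=\rho(\theta v,-Tv). \tag{16}$$

*Then $\gamma m\|M\|^2=\theta^2$. Moreover, there is $f_3$ satisfying* (A2) *such that, whenever $t,t+\iota\in I$ and $u=v=\zeta(t)$,*

$$\gamma A^*(\nabla f_3Au-\nabla f_3Bv)=-\gamma B^*(\nabla f_3Au-\nabla f_3Bv)=T^*\!\int_0^1w(t+\iota\tau)\,d\tau. \tag{17}$$

*Proof.* We have

$$\|M(u,v)\|^2=\rho^2\big(\theta^2\|u-v\|^2+\|T(u+v)\|^2\big)\le2\rho^2\theta^2(\|u\|^2+\|v\|^2),$$

with equality for $v=-u$. Hence $\gamma m\|M\|^2=\theta^2$.

On the interval $I'=\{t\in I:t+\iota\in I\}$, define

$$e(t)=\int_0^1w(t+\iota\tau)\,d\tau-r(t),\qquad\Sigma(t)=\delta^2\|r(t)\|^2-\|e(t)\|^2 .$$

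By (i), $\|e\|+t\|e'\|\lesssim t^{-a}$ and $\|e-(w-r)\|\lesssim t^{-a-1}$. Thus $\Sigma$ differs from the left side of (ii) by $O(t^{-2a-1})$, and $2a+1>5a/2$. For large $J$ and $s\le t$ in $I'$, we therefore have

$$\Sigma(t)\gtrsim t^{-5a/2},\qquad\int_s^t(\|r'\|+\|e'\|)\lesssim s^{-a}\ell. \tag{18}$$

The points $x_\pm(t)=(\theta\zeta(t),\pm r(t))$, $t\in I'$, are distinct by (ii) and (iii). Let $\chi$ be a primitive of $\langle e,r'\rangle$, and prescribe

$$h_0(x_\pm(t))=\chi(t),\qquad h_1(x_\pm(t))=(0,\pm e(t)).$$

We verify (7) with $\Lambda=\delta$ for two points with parameters $s\le t$.

**Case 1.** The signs agree. By (18), the left side of (7) is

$$\Big|\int_s^t\big\langle e(\tau)-\tfrac12(e(s)+e(t)),r'(\tau)\big\rangle\,d\tau\Big|\lesssim s^{-2a}\ell^2 .$$

For large $J$, by (iii) and (18), the right side is at least

$$\frac{\delta\theta^2}4\|\zeta(t)-\zeta(s)\|^2-\frac1{4\delta}\|e(t)-e(s)\|^2\gtrsim s^{-a}\ell^2 .$$

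Since $s\ge J$, inequality (7) holds when $J$ is large.

**Case 2.** The signs differ. The left side of (7) is

$$\big|\chi(t)-\chi(s)-\tfrac12\langle e(t)-e(s),r(t)+r(s)\rangle\big|\lesssim s^{-2a}\ell .$$

By the parallelogram law, $4\delta$ times the right side is at least

$$\delta^2\theta^2\|\zeta(t)-\zeta(s)\|^2-\delta^2\|r(t)-r(s)\|^2+2\Sigma(s)+2\Sigma(t).$$

For large $J$, this is $\gtrsim s^{-a}\ell^2+s^{-5a/2}\ge2s^{-7a/4}\ell$. Again (7) holds when $J$ is large.

Let $h$ be the extension given by Lemma 2.2(i), and put

$$f_3(x)=m\big(\tfrac12\|x\|^2+\rho^2h(x/\rho)\big).$$

This function satisfies (A2) by Lemma 2.1. For $u=v=\zeta(t)$ we have $Au=\rho x_+(t)$ and $Bv=\rho x_-(t)$, so

$$\nabla f_3Au-\nabla f_3Bv=2m\rho\,(0,r(t)+e(t)).$$

Applying $\gamma A^*$ and $-\gamma B^*$ gives (17). □

The two examples for the Hilbert case share one computation. Put $b=b_2$, $p=(1+c)/c$ and $x_1=c\theta^2$. Define

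$$\Phi(y)=\big[\delta^2(1+py)^2-(1+c)^2p^2y^2\big]e^{-2y},\qquad\Psi(y)=(1+c)^2y^{1-b}(1+py)e^{-2y}.$$

Using $1-b=(1-c)/(1+c)$, we find

$$y^b\Psi'(y)=(1+c)\big[(1-c)+2(1-c)py-2cp^2y^2\big]e^{-2y}=\Phi(y).$$

For $a\in(0,1)$, let $\omega_\pm(x)=1\pm(x/x_1)^{a/2}$, and let $\nu_\pm$ be the finite measure on $(0,x_1)$ with density $x^{-b}\omega_\pm(x)$. Integration by parts gives

$$\int\Phi(xt)\,d\nu_\pm(x)=t^{b-1}\Big[\Psi(x_1t)\omega_\pm(x_1)\mp\frac a2(x_1t)^{-a/2}\int_0^{x_1t}\Psi(y)y^{a/2-1}dy\Big].$$

The function $\Psi$ is positive on $(0,\infty)$ and decays exponentially. Therefore, for large $t$,

$$\mp\int\Phi(xt)\,d\nu_\pm(x)\gtrsim t^{b-1-a/2}. \tag{19}$$

We also use an elementary fact. If $\phi$ is $C^1$ with $\phi'<0$ on $[1,\infty)$, then

$$\phi(xs)-\phi(xt)\ge\ell\min_{[1,6]}|\phi'|\qquad(s\le t,\ 1/s\le x\le2/s). \tag{20}$$

Indeed, $[xs,xs+\ell]$ is contained in both $[xs,xt]$ and $[1,6]$.

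**Example 5.2** (the residual in the Hilbert case). Let $b=b_2$, $a=(1-b)/2$, $I=[J,J+N]$ and $\iota=-1$, with $J\ge4/x_1$. Since $\Phi(0)=\delta^2$, we can choose $y_0\in(0,1)$ with $\frac23\delta^2\le\Phi\le\frac43\delta^2$ on $[0,y_0]$. Put $x_0=y_0/(J+N)$. Obtain a measure $\nu$ from $\nu_-$ by removing its part on $(0,x_0]$ and placing twice the removed mass at $x_0$.

Let $Z=Y=L^2(\nu)$, and let $T$ be multiplication by $\sqrt{x/c}$. This operator is self-adjoint and invertible, and $\|T\|\le\theta$. Define

$$r(t)=(1+pxt)e^{-xt},\qquad w(t)=(1-(1+c)xt)e^{-xt},\qquad\zeta=T^{-1}r .$$

Then $r'=(x/c)w$, so $\zeta'=Tw$. We check the three conditions of Lemma 5.1.

Each of $r,w,tr',tw'$ is a fixed polynomial in $xt$ multiplied by $e^{-xt}$. Since $x_0\le1/t$, its squared norm is

$$\lesssim\int_0^\infty e^{-xt}x^{-b}dx+x_0^{1-b}\lesssim t^{-2a}.$$

This proves (i).

Since $w-r=-(1+c)p\,xt\,e^{-xt}$, the left side of (ii) equals $\int\Phi(xt)\,d\nu$. For $x\le x_0$ and $t\in I$ we have $2\Phi(x_0t)\ge\Phi(xt)$. The integral is therefore at least $\int\Phi(xt)\,d\nu_-$, and (19) gives (ii).

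For $s\in I$, the interval $[1/s,2/s]$ lies in $(x_0,x_1/2]$. Applying (20) to $\phi(y)=(1+py)e^{-y}$ gives

$$\|\zeta(t)-\zeta(s)\|^2\gtrsim\ell^2\int_{1/s}^{2/s}x^{-1-b}dx\gtrsim s^b\ell^2,$$

which implies (iii).

Take $f_1=f_2=g=\frac12\|\cdot\|^2$ and $C=D=Z$. By (17) and $\zeta'=Tw$, the points $u_n=v_n=\zeta(J+N-n)$, $0\le n\le N$, form an orbit of Algorithm 1. Since the functions $r(t)$ are uniformly bounded,

$$D_g(0,\zeta(J+N))\lesssim\int x^{-1}d\nu\lesssim x_0^{-b}\lesssim(J+N)^{b_2}. \tag{21}$$

**Example 5.3** (the distance to the solution). Let $b=b_2$, $a=(1+b)/2$, $I=[J,\infty)$ and $\iota=1$, with $J\ge4/x_1$. Let $Z=Y=L^2(\nu_+)$, and let $T$ again be multiplication by $\sqrt{x/c}$. Put

$$\lambda(t)=t^{1-b}e^{-xt},\qquad\zeta=T\lambda,\qquad w=-\lambda'.$$

Then $\zeta'=-Tw$, and

$$r(t)=c^{-1}t^{-b}\,xt\,e^{-xt},\qquad w(t)=t^{-b}(xt-1+b)e^{-xt}.$$

As before, the squared norms in (i) are $\lesssim t^{-2b}t^{b-1}=t^{-2a}$. Expanding the squares gives the pointwise identity

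$$\delta^2r(t)^2-(w(t)-r(t))^2=-\frac{1-c}{(1+c)^3}\,t^{-2b}\,\Phi(xt).$$

Thus (ii) follows from (19). Next, $\zeta(t)=c^{-1/2}x^{b-1/2}\phi(xt)$ with $\phi(y)=y^{1-b}e^{-y}$. By (20),

$$\|\zeta(t)-\zeta(s)\|^2\gtrsim\ell^2\int_{1/s}^{2/s}x^{b-1}dx\gtrsim s^{-b}\ell^2 .$$

This implies (iii), because $b<a$. Integration over $[1/t,2/t]$ also gives $\|\zeta(t)\|^2\gtrsim t^{-b}$.

Fix a large $J$. By Lemma 5.1, the points $z_n=(\zeta(J+n),\zeta(J+n))$, $n\ge0$, form an orbit of Algorithm 1 in the Hilbert case. By (16), $z_0=M^*(0,\lambda(J)/\rho)$. Hence $z^*=0$, condition (15) holds, and $\|z_n\|^2\gtrsim(J+n)^{-b_2}$. This proves Theorem 4.1(ii).

**Example 5.4** (the residual for general Bregman functions). Let $a=(1-c)/2$, $p=(1+c)/c$, $I=[J,J+N]$ and $\iota=-1$. In $Y=L^2(\mathbb R)$, let $\psi(\tau)$ be the Gaussian $x\mapsto\exp(-a(1-a)(x-\tau)^2)$, normalized to have norm one. Then

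$$\langle\psi(\tau_1),\psi(\tau_2)\rangle=\Gamma(\tau_1-\tau_2),\qquad\text{where }\Gamma(\tau)=e^{-a(1-a)\tau^2/2}.$$

Put $\varphi(t)=t^{-a}\psi(\log t)$ and $d(t)=t\varphi'(t)$. Differentiating the preceding identity gives

$$\|\varphi\|^2=t^{-2a},\qquad\langle\varphi,d\rangle=-at^{-2a},\qquad\|d\|^2=at^{-2a}. \tag{22}$$

Let $Z=\mathbb R\oplus Y$ and $T(x,y)=\theta y$. With $\epsilon=t^{-a/2}$, define

$$r=\varphi-d/c,\qquad\zeta=(\epsilon,r/\theta),\qquad\lambda=t(1-\epsilon)\varphi,\qquad w=\lambda'.$$

Then $w=(1-\epsilon)(\varphi+d)+\frac a2\epsilon\varphi$. Condition (i) holds because the derivatives of $\psi$ have constant norms. The first coordinate of $\zeta$ gives (iii). For (ii), note that

$$w-r=pd-\epsilon(\varphi+d)+\tfrac a2\epsilon\varphi.$$

By (22),

$$t^{2a}\delta^2\|r\|^2=ap^2,\qquad t^{2a}\|w-r\|^2=ap^2-a^2p\,\epsilon+O(\epsilon^2).$$

Thus (ii) holds for large $J$.

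It remains to construct $f_1=f_2=g$. For arbitrary $s,t\in I$, put $\tau=\log(s/t)$. We have $\langle\varphi(t),\varphi(s)\rangle=t^{-2a}e^{-a\tau}\Gamma(\tau)$, and the derivative of this expression in $\tau$ is $\langle\varphi(t),d(s)\rangle$. Since $c+a=1-a$,

$$\langle\lambda(t),r(s)\rangle=\Theta(t)(1+a\tau)e^{-a\tau}\Gamma(\tau),\qquad\Theta(t)=\frac{1-a}c(1-t^{-a/2})\,t^c .$$

The inequality $(1+a\tau)e^{-a\tau}\le1$ now gives

$$\langle T^*\lambda(t),\zeta(t)-\zeta(s)\rangle\ge\Theta(t)(1-\Gamma(\tau))\gtrsim J^c\ell^2 .$$

On the other hand, $\|\zeta'(t)\|\lesssim t^{-1-a/2}$, so $\|\zeta(t)-\zeta(s)\|^2\lesssim J^{-a}\ell^2$. For large $J$ and $s\neq t$ in $I$, we conclude that

$$\langle T^*\lambda(t),\zeta(t)-\zeta(s)\rangle>\tfrac12\|\zeta(t)-\zeta(s)\|^2,\qquad\Theta(t)\ge2,\qquad\|\zeta(t)\|\le1. \tag{23}$$

On the finite set $S=\{0\}\cup\zeta(I\cap\mathbb Z)$, prescribe

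$$g(0)=-1,\quad\nabla g(0)=0,\qquad g(\zeta(t))=0,\quad\nabla g(\zeta(t))=T^*\lambda(t).$$

These data give $D_g(\zeta(t),0)=1$ and $D_g(0,\zeta(t))=\Theta(t)-1$. By (23), they satisfy $D_g(x,y)>\frac12\|x-y\|^2$ for all distinct $x,y\in S$. Since $S$ is finite, the corresponding data for $g-\frac12\|\cdot\|^2$ satisfy Lemma 2.2(ii) for some $\Lambda$. Hence $g$ extends to a $1$-strongly convex function on $Z$ with Lipschitz gradient.

By (17) and $w=\lambda'$, the points $u_n=v_n=\zeta(J+N-n)$, $0\le n\le N$, form an orbit of Algorithm 1 with $f_1=f_2=g$ and $C=D=Z$. Moreover,

$$D_g(0,\zeta(J+N))=\Theta(J+N)-1\lesssim(J+N)^{b_1}. \tag{24}$$

*Proof of Theorem 3.5.* Use Example 5.2 for $q=2$ and Example 5.4 for $q=1$. In both, the constant $K$ in Lemma 5.1 is independent of $J$ and $N$. We can therefore fix $J$ depending only on $\kappa$ and $\theta$. By (16) and condition (ii),

$$\gamma m\|Au_N-Bv_N\|^2=2\|r(J)\|^2\gtrsim J^{-5a/2}.$$

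By (21) or (24),

$$0<D_F(0,z_0)=2D_g(0,\zeta(J+N))\lesssim(J+1)^{b_q}N^{b_q}.$$

Dividing the first estimate by the second proves the theorem. □

## 6. Conclusion

We have determined the worst-case rate of the coupling step of [13] for consistent problems, small constant steps, and a strongly convex coupling function with Lipschitz gradient on a Hilbert space. For gradient methods based on $Au-Bv$, the condition number of that function affects only the constant in the bound $O(1/n)$. For the coupling (2), it determines the exponent. The exponent is $2\sqrt\kappa/(1+\kappa)$ for general strongly convex Bregman functions and $4\sqrt\kappa/(1+\sqrt\kappa)^2$ in the Hilbert case. Both tend to $1$ as $\kappa\to1$ and to $0$ as $\kappa\to\infty$.

Under the conditions of Corollary 3.7, the upper bounds extend to the anchored algorithm of [13] with $G=H=0$. We make no claim about variable step sizes or about the additional steps needed for nonzero pseudomonotone mappings.

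## References

[1] D. Azagra, E. Le Gruyer, and C. Mudarra, *Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces*, J. Funct. Anal. **274** (2018), 3003–3032.

[2] J.-B. Baillon and G. Haddad, *Quelques propriétés des opérateurs angle-bornés et n-cycliquement monotones*, Israel J. Math. **26** (1977), 137–150.

[3] H. H. Bauschke, J. Bolte, and M. Teboulle, *A descent lemma beyond Lipschitz gradient continuity: first-order methods revisited and applications*, Math. Oper. Res. **42** (2017), 330–348.

[4] O. A. Boikanyo and H. Zegeye, *Split equality variational inequality problems for pseudomonotone mappings in Banach spaces*, Stud. Univ. Babeş-Bolyai Math. **66** (2021), 139–158.

[5] E. de Klerk, F. Glineur, and A. B. Taylor, *Worst-case convergence analysis of inexact gradient and Newton methods through semidefinite programming performance estimation*, SIAM J. Optim. **30** (2020), 2053–2082.

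[6] H. W. Engl, M. Hanke, and A. Neubauer, *Regularization of Inverse Problems*, Kluwer, Dordrecht, 1996.

[7] A. Kumar, M. Belkin, and P. Pandit, *Mirror descent on reproducing kernel Banach spaces*, arXiv:2411.11242.

[8] S. Kwapień, *Isomorphic characterizations of inner product spaces by orthogonal series with vector valued coefficients*, Studia Math. **44** (1972), 583–595.

[9] Z. Liu and Z. Zhou, *Revisiting the last-iterate convergence of stochastic gradient methods*, International Conference on Learning Representations, 2024.

[10] A. Moudafi, *Alternating CQ-algorithms for convex feasibility and split fixed-point problems*, J. Nonlinear Convex Anal. **15** (2014), 809–818.

[11] A. B. Taylor, J. M. Hendrickx, and F. Glineur, *Smooth strongly convex interpolation and exact worst-case performance of first-order methods*, Math. Program. **161** (2017), 307–345.

[12] P. Vernimmen and F. Glineur, *Worst-case convergence analysis of relatively inexact gradient descent on smooth convex functions*, preprint, 2025.

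[13] G. B. Wega, *Construction of a solution of split equality variational inequality problem for pseudomonotone mappings in Banach spaces*, J. Korean Math. Soc. **59** (2022), 595–619.

[14] J. C. Wells, *Differentiable functions on Banach spaces with Lipschitz derivatives*, J. Differential Geometry **8** (1973), 135–152.

[15] M. Zamani and F. Glineur, *Exact convergence rate of the last iterate in subgradient methods*, arXiv:2307.11134.
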